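# Best Chebyshev Approximation by Attainable Sets of Max-Min Operators in a Fixed Number of Variables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper treats the problem of finding a max-min operator in $n$ variables whose attainable set lies as close as possible, in the Chebyshev distance, to each of several given vectors. Tharwat and Zimmermann [14] studied the distance of one vector from the attainable set of a *known* max-separable operator $R_i(x)=\max_j(a_{ij}\wedge r_{ij}(x_j))$. For the max-min case $r_{ij}(x_j)=x_j$ see also [2], [5].

If the coefficients $a_{ij}$ are unknown as well, the max-min problem asks for the best approximation of a matrix $B$ by a max-min product of inner dimension $n$. The least $n$ giving error zero is the Schein rank of $B$ [8]. Approximate decompositions of this kind are used to compress fuzzy relations and have been sought by gradient methods [10], [12].

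Let $s$ be the number of entries of $B$. We prove the following.

1. For every fixed $n$, a product whose error is at most **twice** the optimum can be found in polynomial time, namely in $s^{O(n2^n)}$ operations. In particular, matrices of Schein rank at most $n$ can be recognized and factorized in this time (Theorem 5.1).
2. For every fixed $n\ge3$, no smaller factor is achievable in polynomial time unless P = NP (Theorem 6.1). For $n\le2$ the optimum can be computed in polynomial time (Corollary 3.1).
3. Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $o(2^n/n^{3/2})$, even for exact factorization (Theorem 6.2).
4. If shifts $r_{ij}(x_j)=x_j+\tau_{ij}$ and bounds on $x$ are prescribed, the exact problem is NP-hard already for $n=37$ (Theorem 7.1).

When $n$ is part of the input, the exact problem is NP-hard even for 0-1 matrices [11]. For fixed $n$ the 0-1 case is easy, because a product has at most $2^n$ different rows. No such bound holds for arbitrary entries. For fixed $n$, exact nonnegative factorization is polynomial [1], whereas Shitov [13], answering a question of Barvinok, proved that max-plus factorization is NP-hard for each $n\ge7$. For the max-min product with fixed $n\ge3$ we know of no earlier polynomial algorithm, either exact or with a constant factor.

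Three ingredients come from earlier work. The description of the Schein rank as a chromatic number is, to our knowledge, due to Wang and Yang [15]. Our Section 4 develops an approximate form of the thinness of graphs [3], [4], [9]. The bordering of a matrix in Section 6 follows [13].

## 2 Notations and Formulation of the Problem

Let $S=\{1,\dots,m\}$, $N=\{1,\dots,n\}$, $P=\{1,\dots,p\}$ and $\alpha\wedge\beta=\min(\alpha,\beta)$. For a real $m\times n$ matrix $A$ and a real $n\times p$ matrix $X$ put

$$(A\circ X)_{ik}=\max_{j\in N}(a_{ij}\wedge x_{jk}),\qquad i\in S,\ k\in P.$$

The attainable set of $A$ is $\{A\circ x: x\in\mathbb R^n\}$. Let the vectors to be approximated be the columns of an $m\times p$ matrix $B$. We minimize the largest of their distances from the attainable set:

$$\|A\circ X-B\|=\max_{i\in S,\,k\in P}|(A\circ X)_{ik}-b_{ik}|\to\min, \tag{1}$$

where both $A$ and $X$ are unknown. For $t\ge0$ define

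$$M(t)=\{(A,X):\|A\circ X-B\|\le t\}.$$

Then (1) asks for the least $t$ with $M(t)\ne\emptyset$. We denote this value by $t^{opt}$. Its existence is shown in Corollary 3.1.

Suppose that all entries of $B$ lie in an interval, for example in $[0,1]$. Truncation to this interval commutes with max and min, so truncating $A$ and $X$ does not increase the error. Such bounds may therefore be imposed or dropped at will.

A *cell* is a pair $e\in S\times P$. Its row is $i(e)$, its column is $k(e)$, and its entry is $b_e$. We number the $s=mp\ge2$ cells so that

$$b_1\le b_2\le\dots\le b_s, \tag{2}$$

and identify the set of cells with $E=\{1,\dots,s\}$. Intervals of cells are intervals of integers.

## 3 Properties of $M(t)$

For $d\ge0$ let $G(d)$ be the graph on $E$ in which $e$ and $f$ are adjacent if and only if

$$(b_e\wedge b_f)-(b_{i(e)k(f)}\wedge b_{i(f)k(e)})>d. \tag{3}$$

This graph has no loops. Colourings of graphs are always understood to be proper.

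**Theorem 3.1** *$M(t)\neq\emptyset$ if and only if $G(2t)$ is $n$-colourable. From any $n$-colouring of $G(2t)$ an element of $M(t)$ is obtained by*

$$\begin{aligned}a_{ij}&=\max\{b_e: i(e)=i,\ e\text{ has colour }j\}-t,\\ x_{jk}&=\max\{b_e: k(e)=k,\ e\text{ has colour }j\}-t,\end{aligned} \tag{4}$$

*where the maximum of the empty set is taken to be $b_1$.*

**Proof:** *Necessity.* Let $(A,X)\in M(t)$. Give each cell a colour $j$ at which the maximum defining its entry in $A\circ X$ is attained. If $e$ and $f$ both have colour $j$, then $a_{i(e)j}\ge b_e-t$ and $x_{jk(f)}\ge b_f-t$. Hence

$$b_{i(e)k(f)}\ge (A\circ X)_{i(e)k(f)}-t\ge (b_e\wedge b_f)-2t.$$

The same bound holds for $b_{i(f)k(e)}$, so $e$ and $f$ are not adjacent in $G(2t)$.

*Sufficiency.* Define $A$ and $X$ by (4). The term belonging to the colour of $(i,k)$ gives $(A\circ X)_{ik}\ge b_{ik}-t$.

Any term $a_{ij}\wedge x_{jk}$ is either at most $b_1-t$, or equal to $(b_e\wedge b_f)-t$ for cells $e,f$ of colour $j$ with $i(e)=i$ and $k(f)=k$. Such cells are not adjacent, so $b_e\wedge b_f\le b_{ik}+2t$. In both cases the term is at most $b_{ik}+t$. □

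Let $D=\{b_f-b_e:1\le e\le f\le s\}$. This set contains $0$ and has at most $s^2$ elements.

**Corollary 3.1** *The value $t^{opt}$ exists and $2t^{opt}\in D$. For $n\le2$ an optimal solution of (1) can be found in polynomial time.*

**Proof:** The graph $G(d)$ is constant on every interval $[d',d'')$ between consecutive elements of $D$, and it has no edges for $d\ge\max D$. So there is a least $d$ for which it is $n$-colourable, and this $d$ lies in $D$. For $n\le2$ colourability can be tested in polynomial time for each $d\in D$. □

For $n\ge3$ we cannot hope to colour $G(d)$, since any graph can occur in it (see Theorem 6.1). We shall show, however, that if $G(d)$ is $n$-colourable, then an $n$-colouring of its subgraph $G(2d)$ can be found.

## 4 Properties of $V_f(d)$ and $W_f(d)$

For $f\in E$ and $d\ge0$ introduce the sets

$$\begin{aligned}V_f(d)&=\{e<f:\ b_{i(f)k(e)}<b_e-d\},\\ W_f(d)&=\{e<f:\ b_{i(e)k(f)}<b_e-d\},\\ U_f(d)&=V_f(d)\cup W_f(d).\end{aligned}$$

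By (2) and (3), $U_f(d)$ is the set of neighbours of $f$ in $G(d)$ that precede $f$.

**Lemma 4.1** *Let $G(d)$ be $n$-colourable. Then $E$ has a partition into at most $2^n$ classes such that, whenever $e\le g<f$ and $e,g$ lie in the same class,*

$$e\in V_f(2d)\ \Rightarrow\ g\in V_f(d). \tag{5}$$

*There is also a partition into at most $2^n$ classes with the same property for $W$ in place of $V$.*

**Proof:** Put $t=d/2$. By Theorem 3.1 there is $(A,X)\in M(t)$. Classify the cells according to the set

$$T(e)=\{j\in N:\ x_{jk(e)}\ge b_e-3t\}.$$

Let $e\le g<f$, $T(e)=T(g)$ and $i=i(f)$. Suppose that $g\notin V_f(d)$, that is, $b_{ik(g)}\ge b_g-2t$. Then $(A\circ X)_{ik(g)}\ge b_g-3t$. Hence there is $j\in T(g)$ with

$$a_{ij}\ge b_g-3t\ge b_e-3t.$$

Since $j\in T(e)$ as well, we get $(A\circ X)_{ik(e)}\ge b_e-3t$. Therefore $b_{ik(e)}\ge b_e-4t$, which means that $e\notin V_f(2d)$.

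For $W$, exchange rows and columns and classify the cells according to $\{j: a_{i(e)j}\ge b_e-3t\}$. □

**Remark:** For $d=0$, the common refinement of the two partitions shows that $G(0)$ is $4^n$-thin in the sense of [9], with respect to the order (2). In that case one could continue with known results: a suitable partition can be computed from the order [3], and then a colouring can be found [4]. For $d>0$, condition (5) relates two different graphs, and those results do not apply. The construction below uses the partitions only in the proof. The algorithm never has to find them.

Call the sets $U_f(d)\cap[g,s]$, with $f,g\in E$, *basic*. The empty set is basic. Let $\mathcal F(d)$ be the family of all unions of at most $2^{n+2}$ basic sets. This family can be computed from $B$ and $d$, and

$$|\mathcal F(d)|\le s^{2^{n+3}}. \tag{6}$$

A *guard* for a set $Q\subseteq E$ is a sequence $F_1,\dots,F_s$ of members of $\mathcal F(d)$ such that

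$$F_e\cap[1,e-1]\subseteq F_{e-1}\qquad\text{for }2\le e\le s, \tag{7}$$

$$e\notin F_e\quad\text{and}\quad U_e(2d)\subseteq F_e\qquad\text{for }e\in Q. \tag{8}$$

One may think of the cells as being read from $s$ down to $1$. The set $F_e$ then records cells which must be kept out of $Q$, and (7) says that no cell is forgotten before it has been read.

**Theorem 4.1** *A set $Q$ which has a guard is independent in $G(2d)$.*

**Proof:** Suppose that $e<f$ are elements of $Q$ adjacent in $G(2d)$. By (8), $e\in F_f$. Repeated use of (7) gives $e\in F_{f-1},\dots,e\in F_e$. This contradicts (8). □

The next theorem is the main step.

**Theorem 4.2** *If $G(d)$ is $n$-colourable, then every independent set $Q$ of $G(d)$ has a guard.*

**Proof:** Fix one class $K$ of the first partition of Lemma 4.1. We construct sets $F^K_1,\dots,F^K_s$, each a union of two basic sets, which are disjoint from $Q$, satisfy (7), and satisfy

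$$V_e(2d)\cap K\subseteq F^K_e\qquad\text{for }e\in Q. \tag{9}$$

For $1\le e\le s+1$ let $\mu(e)$ be the least element of

$$\{e\}\ \cup\bigcup_{f\in Q,\ f\ge e}\big(V_f(2d)\cap K\big).$$

If $\mu(e)=e$, put $Y_e=\emptyset$. Otherwise choose $f\in Q$ with $f\ge e$ and $\mu(e)\in V_f(2d)\cap K$, and put

$$Y_e=U_f(d)\cap[\mu(e),s].$$

In both cases $Y_e$ is basic, and

$$K\cap[\mu(e),e-1]\ \subseteq\ Y_e\ \subseteq\ [\mu(e),s],\qquad Y_e\cap Q=\emptyset. \tag{10}$$

Indeed, when $\mu(e)<e$, the first inclusion is (5) applied to the cells $\mu(e)\le g<f$. The last relation holds because $f\in Q$ and $Q$ is independent in $G(d)$.

Define a strictly decreasing sequence by

$$e_0=s+1,\qquad e_{r+1}=\min(\mu(e_r),\,e_r-1),$$

and stop when it reaches $1$. The intervals $[e_{r+1},e_r-1]$ partition $E$. Put

$$F^K_e=Y_{e_r}\cup Y_{e_{r+1}}\qquad\text{for }e_{r+1}\le e<e_r.$$

These sets are disjoint from $Q$ by (10).

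*Verification of (7).* The set $F^K_e$ is constant on each interval, so only the case $e=e_{r+1}\ge2$ needs attention. By (10), every element of $Y_{e_r}$ is at least $\mu(e_r)\ge e$. Therefore

$$F^K_e\cap[1,e-1]\subseteq Y_{e_{r+1}}\subseteq F^K_{e-1}.$$

*Verification of (9).* Let $e\in Q$, $e_{r+1}\le e<e_r$, and $g\in V_e(2d)\cap K$. Since $e\ge e_{r+1}$, the definition of $\mu$ gives $g\ge\mu(e_{r+1})$. There are two cases.

- If $g<e_{r+1}$, then $g\in Y_{e_{r+1}}$ by (10).
- If $g\ge e_{r+1}$, then $e_{r+1}\le g<e<e_r$. Thus $e_{r+1}\le e_r-2$, and so $e_{r+1}=\mu(e_r)$. Now $g\in Y_{e_r}$ by (10).

Carry out this construction for every class of the first partition, and, with $W$ in place of $V$, for every class of the second. Let $F_e$ be the union of all the sets so obtained for the index $e$. It is a union of at most $2\cdot2\cdot2^n$ basic sets, so $F_e\in\mathcal F(d)$. Property (7) is preserved under unions. Property (8) follows from (9), its analogue for $W$, and $F_e\cap Q=\emptyset$. □

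## 5 Algorithm for Approximating $t^{opt}$

**Step 1:** Order the cells as in (2), list $D$ in increasing order, and set $d=0$.

**Step 2:** Compute the sets $U_f(d)$ and $U_f(2d)$ for all $f\in E$, and the family $\mathcal F(d)$.

**Step 3:** Form a directed graph with layers $e=1,\dots,s$. The nodes of layer $e$ are the tuples $(F^1,\dots,F^n)\in\mathcal F(d)^n$ for which some $j\in N$ satisfies

$$e\notin F^j\quad\text{and}\quad U_e(2d)\subseteq F^j. \tag{11}$$

Draw an arc from the node $(F^1,\dots,F^n)$ of layer $e$ to the node $(\bar F^1,\dots,\bar F^n)$ of layer $e-1$ if $F^j\cap[1,e-1]\subseteq\bar F^j$ for all $j\in N$.

**Step 4:** Look for a path from layer $s$ to layer $1$. If there is none, replace $d$ by the next element of $D$ and return to Step 2.

**Step 5:** Give each cell $e$ a colour $j$ which satisfies (11) at the node of the path in layer $e$. Output $d$ and the matrices $A,X$ given by (4) with $t=d$.

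**Theorem 5.1** *The algorithm stops after $s^{O(n2^n)}$ operations, and its output satisfies*

$$t^{opt}\le\|A\circ X-B\|\le d\le2t^{opt}.$$

*In particular, it returns an exact factorization $B=A\circ X$ whenever one with inner dimension $n$ exists.*

**Proof:** Suppose that a path is found. For each $j$, the $j$-th components of its nodes form a guard for the set of cells of colour $j$. By Theorem 4.1, Step 5 produces a colouring of $G(2d)$. By Theorem 3.1, the error is at most $d$.

Now consider the value $d=2t^{opt}$, which belongs to $D$. The graph $G(d)$ has an $n$-colouring, and by Theorem 4.2 each of its colour classes has a guard. These $n$ guards together form a path. So the algorithm stops at this value of $d$ or earlier.

There are at most $s^2$ values of $d$. By (6), each layer has at most $s^{n2^{n+3}}$ nodes. This gives the bound on the running time. □

The entries of $B$ are only added, subtracted and compared. For fixed $n$ and rational data the algorithm is therefore strongly polynomial. The output also supplies the lower bound $t^{opt}\ge d/2$.

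### Example

We illustrate the passage from a colouring to the matrices. Let $n=2$ and

$$B=\begin{bmatrix}9&2&4\\5&8&1\\3&6&7\end{bmatrix}.$$

For the three pairs of diagonal cells, the left side of (3) equals $6$, $4$ and $6$. So $G(d)$ contains a triangle for $d<4$. The only edges of $G(4)$ join $(2,2)$ to $(1,1)$ and to $(3,3)$. Hence $t^{opt}=2$.

Give the cell $(2,2)$ colour 2 and all other cells colour 1. Formula (4) with $t=2$, followed by truncation to $[1,9]$, yields

$$\begin{bmatrix}7&1\\3&6\\5&1\end{bmatrix}\circ\begin{bmatrix}7&4&5\\1&6&1\end{bmatrix}=\begin{bmatrix}7&4&5\\3&6&3\\5&4&5\end{bmatrix},$$

which has distance $2$ from $B$.

## 6 Lower Bounds for the Factor and the Running Time

**Theorem 6.1** *For every fixed $n\ge3$ it is NP-hard to distinguish $t^{opt}\le1$ from $t^{opt}=2$, even if all entries of $B$ lie in $\{0,2,4\}$. Hence, unless P = NP, no polynomial algorithm for (1) guarantees a factor smaller than 2.*

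**Proof:** Let $\Gamma$ be a graph on $\{1,\dots,m\}$. Put $b_{ii}=4$. For $i\ne k$ put $b_{ik}=0$ if $ik$ is an edge, and $b_{ik}=2$ otherwise.

The left side of (3) exceeds $2$ exactly for the pairs $(i,i),(k,k)$ with $ik$ an edge. So $G(2)$ consists of a copy of $\Gamma$ and isolated vertices, while $G(4)$ has no edges. By Theorem 3.1 and Corollary 3.1, $t^{opt}\le1$ if $\Gamma$ is $n$-colourable, and $t^{opt}=2$ otherwise. Deciding $n$-colourability is NP-complete for each $n\ge3$. □

We turn to the exponent. In *Unary Bin Packing* we are given positive integers $w_1,\dots,w_\ell$, $c$ and $q$ in unary. We ask whether items of sizes $w_1,\dots,w_\ell$ fit into $q$ bins of capacity $c$. We use the following result of Jansen, Kratsch, Marx and Schlotter [7]:

*Unary Bin Packing is W[1]-hard with parameter $q$. Unless ETH fails, it cannot be solved in time $\varphi(q)|I|^{o(q/\log q)}$ for any computable $\varphi$, where $|I|$ is the input length.*

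Fix an instance with $q\ge2$. We first encode it in a list colouring problem whose colours are the residues modulo 7. For the item $u\in\{1,\dots,\ell\}$ name four colours:

$$\mathrm{off}_u=3u,\qquad\alpha_u=3u+1,\qquad\beta_u=3u+2,\qquad\mathrm{on}_u=3u+3.$$

The only colour shared by the items $u-1$ and $u$ is $\mathrm{on}_{u-1}=\mathrm{off}_u$.

*Vertices.* For each item $u$ there are *selectors* $o_{u0},\dots,o_{uq}$. For each item $u$ and each bin $v\in\{1,\dots,q\}$ there is a *block* $L_{uv}$. It contains two vertices $y_{uvh}$ and $z_{uvh}$ of each *height* $h=1,\dots,c+1$.

*Lists.*

- The selectors of item $u$ have the list $\{\alpha_u,\beta_u\}$, except that $o_{u0}$ has $\{\alpha_u\}$ and $o_{uq}$ has $\{\beta_u\}$.
- The vertex $y_{uvh}$ has the list $\{\mathrm{off}_u,\mathrm{on}_u\}$, and $z_{uvh}$ has the list $\{\mathrm{off}_u,\mathrm{on}_u,\alpha_u,\beta_u\}$.
- From these lists we delete $\mathrm{on}_u$ at height $c+1$, and we delete $\mathrm{off}_u$ at $z_{uvh}$ when $h\le w_u$.

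*Edges.*

- The vertex $z_{uvh}$ is joined to $o_{u,v-1}$ and $o_{uv}$.
- For $u\ge2$, the vertex $y_{uvh}$ is joined to all vertices of $L_{u-1,v}$ of height at least $h$.
- For $u\ge2$, the vertex $z_{uvh}$ is joined to all vertices of $L_{u-1,v}$ of height at least $h-w_u$.

**Lemma 6.1** *This graph can be coloured from its lists if and only if the items fit into the bins.*

**Proof:** For an assignment $u\mapsto v(u)$ of items to bins, let $\sigma_{uv}$ be the load of bin $v$ due to the items $1,\dots,u$, with $\sigma_{0v}=0$. A vertex of $L_{uv}$ is called *on* or *off* if it has colour $\mathrm{on}_u$ or $\mathrm{off}_u$ respectively.

Suppose that a packing is given. Colour $o_{uv}$ by $\alpha_u$ for $v<v(u)$, and by $\beta_u$ otherwise. Let every vertex $y_{uvh}$, and every vertex $z_{uvh}$ with $v=v(u)$, be on if $h\le\sigma_{uv}$ and off otherwise. For $v\ne v(u)$, the two selectors adjacent to $z_{uvh}$ have the same colour, and we give $z_{uvh}$ the other one of $\alpha_u,\beta_u$.

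The lists are respected. A conflict could only arise between an on vertex of $L_{u-1,v}$ and an off vertex of $L_{uv}$. The former has height at most $\sigma_{u-1,v}$. An off vertex $y_{uvh}$ has $h>\sigma_{u-1,v}$, and an off vertex $z_{uvh}$ has $h-w_u>\sigma_{u-1,v}$. So no such pair is adjacent.

Conversely, suppose that a colouring is given. For each $u$ choose $v(u)=v$ such that $o_{u,v-1}$ and $o_{uv}$ have different colours. We prove by induction on $u$ that $\sigma_{uv}\le c$, and that $L_{uv}$ contains an on vertex of height $\sigma_{uv}$ whenever $\sigma_{uv}>0$.

Let $v\ne v(u)$ and $h=\sigma_{uv}=\sigma_{u-1,v}>0$. The vertex $y_{uvh}$ is adjacent to an on vertex of $L_{u-1,v}$. So it cannot be off, and it is on.

Let $v=v(u)$ and $h=\min(\sigma_{uv},c+1)$. The selectors exclude $\alpha_u$ and $\beta_u$ at $z_{uvh}$. If $h\le w_u$, its list excludes $\mathrm{off}_u$. If $h>w_u$, then $\sigma_{u-1,v}\ge h-w_u>0$, so it is adjacent to an on vertex of $L_{u-1,v}$, which again excludes $\mathrm{off}_u$. Thus $z_{uvh}$ is on. Consequently $h\le c$ and $h=\sigma_{uv}$. □

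Add a clique of seven *palette* vertices, one for each colour. Join every other vertex to the palette vertices of the colours missing from its list. The resulting graph $\Gamma$ is 7-colourable if and only if the items fit.

Number the vertices of $\Gamma$ by $1,\dots,\nu$ as follows. The palette comes first. Then, for $u=1,\dots,\ell$, come

$$o_{u0},\ o_{u1},\ L_{u1},\ o_{u2},\ L_{u2},\ \dots,\ o_{uq},\ L_{uq},$$

each block being listed by nondecreasing height.

Let $\rho$ be the least integer with $\binom{\rho}{\lfloor\rho/2\rfloor}\ge q$. The next lemma shows that $q$ bins can be kept apart by only $\rho$ variables.

**Lemma 6.2** *One can construct in polynomial time matrices $A',X'$ with inner dimension $n'=\rho+11$ and integer entries in $[0,\nu]$, such that the $\nu\times\nu$ matrix $C=A'\circ X'$ satisfies $c_{gg}=g-1$ for all $g$ and, for all $g<f$,*

$$c_{gf}\ge g,\qquad c_{fg}<g\iff gf\text{ is an edge of }\Gamma. \tag{12}$$

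**Proof:** Choose distinct subsets $J_1,\dots,J_q$ of $\{1,\dots,\rho\}$ of size $\lfloor\rho/2\rfloor$. Put $J(g)=J_v$ for $g\in L_{uv}$, and $J(g)=\emptyset$ for selectors and palette vertices. Every edge $gf$ with $g<f$ satisfies $J(g)\subseteq J(f)$.

Divide the vertices into ten kinds $\kappa(g)$: the seven palette vertices individually, the selectors, the vertices of blocks with even $u$, and the vertices of blocks with odd $u$.

Fix a vertex $f$ and a kind $\kappa$. Among the vertices $g<f$ of kind $\kappa$ with $J(g)\subseteq J(f)$, the neighbours of $f$ form a final segment, possibly empty:

- For a palette kind this is trivial.
- Only the vertices $z_{uvh}$ have earlier neighbours among the selectors, and these neighbours are the last two selectors before them.
- Only a vertex $f\in L_{uv}$ can have earlier neighbours in blocks. For a block vertex $g$, the condition $J(g)\subseteq J_v$ means that $g$ belongs to bin $v$. The neighbours in question form a final segment of $L_{u-1,v}$, which is the last block of its parity in bin $v$ before $f$.

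Hence there are integers $\theta_\kappa(f)\in[0,f-1]$ such that, for $g<f$,

$$gf\text{ is an edge}\iff J(g)\subseteq J(f)\ \text{ and }\ g>\theta_{\kappa(g)}(f).$$

Write $\mathbf 1[\cdot]$ for the indicator of a condition, and put

$$c_{fg}=\max\big\{g-1,\ \ \theta_{\kappa(g)}(f),\ \ \nu\,\mathbf 1[J(g)\not\subseteq J(f)]\big\}\qquad\text{for all }f,g.$$

Then $c_{gg}=g-1$ and (12) holds. Moreover, $c_{fg}$ is the maximum of the following $1+10+\rho$ terms:

$$\nu\wedge(g-1);\qquad\theta_\kappa(f)\wedge\nu\,\mathbf 1[\kappa(g)=\kappa]\ \ \text{for each kind }\kappa;$$

$$\nu\,\mathbf 1[j\notin J(f)]\wedge\nu\,\mathbf 1[j\in J(g)]\ \ \text{for }1\le j\le\rho.$$

Each term is the minimum of a function of $f$ and a function of $g$. These functions give $A'$ and $X'$. □

**Theorem 6.2** *Deciding whether $t^{opt}=0$ is W[1]-hard with parameter $n$. Unless ETH fails, it cannot be decided in time*

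$$\varphi(n)\,s^{\,o(2^n/n^{3/2})}$$

*for any computable $\varphi$. Both statements hold for matrices with integer entries in $[0,s]$.*

**Proof:** With the matrices of Lemma 6.2, put $n=n'+7=\rho+18$ and

$$B=\begin{bmatrix}C+I&A'\\X'&\nu I\end{bmatrix},$$

where $I$ denotes ordinary identity matrices and $+$ is ordinary addition. We claim that $t^{opt}=0$ if and only if $\Gamma$ is 7-colourable.

Suppose that $\Gamma$ is 7-colourable. We have

$$\begin{bmatrix}A'\\\nu I\end{bmatrix}\circ\begin{bmatrix}X'&\nu I\end{bmatrix}=\begin{bmatrix}C&A'\\X'&\nu I\end{bmatrix}.$$

For each colour class $Q$ add one more term $\xi_f\wedge\xi_g$, where $\xi_g=g$ for $g\in Q$ and $\xi_g=0$ for all other indices. By (12), this term does not exceed $B$ off the diagonal. On the diagonal it raises the entry $(g,g)$ to $g$ for each $g\in Q$. So $B$ is a product of inner dimension $n'+7$.

Conversely, suppose that $t^{opt}=0$, so that $G(0)$ is $n$-colourable. The last $n'$ diagonal cells form a clique in $G(0)$. Each of them is adjacent to every cell $(g,g)$ with $g\le\nu$, because

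$$a'_{gj}\wedge x'_{jg}\le c_{gg}<g.$$

By (12), the cells $(g,g)$ with $g\le\nu$ induce a copy of $\Gamma$. This copy is therefore coloured with at most $n-n'=7$ colours, and the claim is proved.

Since $\nu=O(\ell qc)$, the size $s=(\nu+n')^2$ is polynomial in the length of the packing instance. The parameter $n$ depends only on $q$. Finally, $\rho\ge\log_2q$, and the minimality of $\rho$ gives $2^\rho=O(q\sqrt\rho)$. Hence $2^n/n^{3/2}=O(q/\log q)$. Both assertions now follow from [7]. □

An algorithm with any finite approximation factor decides whether $t^{opt}=0$, so Theorem 6.2 applies to it as well. Under ETH, the exponent in Theorem 5.1 is thus optimal up to a factor polynomial in $n$.

## 7 Operators with Shifted Arguments

The operators of [14] may contain arbitrary strictly increasing continuous functions $r_{ij}$. We show that Theorem 5.1 does not extend to this class unless P = NP, even when the $r_{ij}$ are prescribed translations.

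**Theorem 7.1** *For $n=37$ the following problem is NP-hard. Given integers $\tau_{ij}$, $b_{ik}$ and $H$, decide whether there are real numbers $a_{ij}$ and $x_{jk}\in[0,H]$ with*

$$\max_{j\in N}\big(a_{ij}\wedge(x_{jk}+\tau_{ij})\big)=b_{ik}\qquad\text{for all }i,k.$$

**Proof:** It is NP-complete to decide whether a graph $\Gamma$ of maximum degree at most 4 is 3-colourable [6]. Let its vertices be $1,\dots,\nu$, and put $H=\nu$.

Each vertex has at most 16 others within distance two. So we can greedily divide the vertices into 17 classes such that every closed neighbourhood contains at most one vertex of each class. Let $\eta_\gamma(i)$ be the vertex of class $\gamma$ in the closed neighbourhood of $i$, or $0$ if there is none.

For vertices $i,k$ and $1\le\gamma\le17$ put

$$\tau_{i\gamma}=-\eta_\gamma(i),\qquad\tau_{i,17+\gamma}=\eta_\gamma(i)-\nu,$$

$$(\xi_{\gamma k},\ \xi_{17+\gamma,k})=\begin{cases}(k,\ \nu-k)&\text{if }k\text{ is in class }\gamma,\\(0,\ 0)&\text{otherwise.}\end{cases}$$

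If $k$ is in class $\gamma$, two of the sums $\xi_{jk}+\tau_{ij}$ equal $\pm(k-\eta_\gamma(i))$, and all the others are nonpositive. Hence

$$\max_{j\le34}(\xi_{jk}+\tau_{ij})\ \begin{cases}\le0&\text{if }i=k\text{ or }ik\text{ is an edge},\\\ge1&\text{otherwise.}\end{cases} \tag{13}$$

Complete the instance as follows.

- For vertices $i,k$, put $\tau_{ij}=0$ for $j=35,36,37$. Put $b_{ik}=0$ if $ik$ is an edge, and $b_{ik}=1$ otherwise, including the case $i=k$.
- Add a column $0$ with $b_{i0}=1$ for all vertices $i$, and put $\xi_{j0}=H$.
- For each $j\le34$ add a row $\nu+j$ with $b_{\nu+j,k}=\xi_{jk}$ for $0\le k\le\nu$. In this row put $\tau_{\nu+j,j}=0$, and let all other shifts be $-H-1$.

Suppose that a solution exists. In row $\nu+j$ all terms except the $j$-th are negative, so $a_{\nu+j,j}\wedge x_{jk}=\xi_{jk}$ for all $k$. Column $0$ gives $a_{\nu+j,j}\ge H$. Therefore $x_{jk}=\xi_{jk}$ for all $j\le34$ and all $k$.

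By (13), each equation with $b_{ii}=1$, $i\le\nu$, now requires some $j\ge35$ with $a_{ij}\ge1$ and $x_{ji}\ge1$. Give the vertex $i$ this colour $j$. If adjacent vertices $i,k$ had the same colour, the left side of equation $(i,k)$ would be at least $1$, whereas $b_{ik}=0$. So $\Gamma$ is 3-colourable.

Conversely, let $\Gamma$ be coloured with the colours $35,36,37$. For $j\le34$ put $x_{jk}=\xi_{jk}$, and $a_{ij}=1$ for all vertices $i$. For $j\ge35$ put $x_{j0}=H$, and let $a_{ij}=x_{ji}$ be $1$ if the vertex $i$ has colour $j$ and $0$ otherwise. In the added rows let all coefficients $a$ equal $H$. The added rows and column $0$ are then satisfied directly, and the remaining equations hold by (13). □

## References

[1] Arora S., Ge R., Kannan R., Moitra A.: Computing a nonnegative matrix factorization – provably. Proceedings of STOC 2012, pp. 145–162.

[2] Baaj I.: Max-min learning of approximate weight matrices from fuzzy data. arXiv:2301.06141, 2023.

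[3] Bonomo F., de Estrada D.: On the thinness and proper thinness of a graph. Discrete Applied Mathematics 261 (2019), pp. 78–92; arXiv:1704.00379.

[4] Bonomo F., Mattia S., Oriolo G.: Bounded coloring of co-comparability graphs and the pickup and delivery tour combination problem. Theoretical Computer Science 412 (2011), pp. 6261–6268.

[5] Cuninghame-Green R.A., Cechlárová K.: Residuation in fuzzy algebra and some applications. Fuzzy Sets and Systems 71 (1995), pp. 227–239.

[6] Garey M.R., Johnson D.S., Stockmeyer L.: Some simplified NP-complete graph problems. Theoretical Computer Science 1 (1976), pp. 237–267.

[7] Jansen K., Kratsch S., Marx D., Schlotter I.: Bin packing with fixed number of bins revisited. Journal of Computer and System Sciences 79 (2013), pp. 39–49.

[8] Kim K.H., Roush F.W.: Generalized fuzzy matrices. Fuzzy Sets and Systems 4 (1980), pp. 293–315.

[9] Mannino C., Oriolo G., Ricci F., Chandran S.: The stable set problem and the thinness of a graph. Operations Research Letters 35 (2007), pp. 1–9.

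[10] Nobuhara H., Hirota K., Pedrycz W., Sessa S.: Two iterative methods of decomposition of a fuzzy relation for image compression/decompression processing. Soft Computing 8 (2004), pp. 698–704.

[11] Orlin J.: Contentment in graph theory: covering graphs with cliques. Indagationes Mathematicae 39 (1977), pp. 406–424.

[12] Pedrycz W., Hirota K., Sessa S.: A decomposition of fuzzy relations. IEEE Transactions on Systems, Man, and Cybernetics, Part B 31 (2001), pp. 657–663.

[13] Shitov Y.: The complexity of tropical matrix factorization. Advances in Mathematics 254 (2014), pp. 138–156; arXiv:1205.7079.

[14] Tharwat A., Zimmermann K.: Some optimization problems on solubility sets of separable max-min equations and inequalities. Acta Universitatis Carolinae, Mathematica et Physica 38 (1997), No. 2, pp. 45–57.

[15] Wang X.-P., Yang Y.: On the computational complexity of the Schein rank of fuzzy matrices (in Chinese). Mathematica Numerica Sinica 29 (2007).
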